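# Almost Global Even Spacing of Coupled Oscillators on Rings and Cubic Circulant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the coupled-oscillator pattern generator used in target enclosing spaces $n\ge3$ agents evenly from almost all initial phases, if each agent has at most three neighbors. The network is connected, undirected and circulant, all links use the same sine harmonics of orders $1,\dots,m$, and the update obeys a standard gradient-descent step-size condition. It is shown that suitable gains exist if and only if the network is not bipartite. In particular, no gains work on an even ring. On an odd ring, the least possible $m$ satisfies $n/p\le m<n/p+n/p^2$, where $p$ is the least prime factor of $n$. The lower bound covers all gains, and the upper bound is achieved by explicit ones. For even $n$, three neighbors per agent are necessary and sufficient. For even $n\ge150$, fewer than $\max\{64,n/p\}$ harmonics then suffice, where $p$ is the least odd prime factor of $n$, and 63 suffice if there is no such factor.

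## I. INTRODUCTION

Circular formations allow a team of unmanned aerial vehicles (UAVs) to observe a moving target from all sides. In the framework of Liu, Zhang, Zhang and Hu [1], and in the related designs [2], [3], the desired positions on the circle are generated by identical phase oscillators with multi-harmonic coupling. No agent is assigned a slot in advance. The network in [1] is assumed to be connected and circulant, and the simulations use a ring of four UAVs with random initial phases. This raises a basic question. On which sparse networks can the gains make even spacing the outcome with probability one, and how many harmonics does this take?

Multi-harmonic phase potentials were developed by Sepulchre, Paley and Leonard [4], [5], who established local stability of symmetric patterns. For one repulsive harmonic on a ring, the stable states are twisted states, in which consecutive agents differ by $2\pi q/n$ [6], [7]. Buescu and Oliveira [8] recently proved in discrete time that almost every orbit converges to such a state with $n/4<q<3n/4$. A twisted state is evenly spaced only if $\gcd(q,n)=1$. Their theorem therefore gives almost global even spacing when $n$ is prime, and shows that one repulsive harmonic fails for every composite $n$. Prescribed formations can be stabilized by choosing a separate coupling for each link [9], but this assigns the slots in advance.

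For synchronization, unwanted attractors can be removed on every connected graph by reshaping the coupling [10]–[12]. Even spacing is different, because agents that never communicate must also be kept apart. The main contributions are as follows. All of them assume the step-size condition (3) below.

1. A connected circulant network of degree at most three admits almost global even spacing if and only if it is not bipartite (Corollary 1). The four-UAV ring of [1] does not admit it, whatever the gains.
2. On an odd ring, the least number of harmonics is determined within a factor $1+1/p$, where $p$ is the least prime factor of $n$ (Theorems 2 and 3). It equals $p$ when $n=p^2$.
3. For even $n\ge150$, explicit gains are given on a network of degree three (Theorem 5). One set of 63 gains serves all powers of two from 256 on.

Several tools are borrowed. The piecewise linear coupling in Theorem 4 is a shifted version of the one in [10], and the use of edge cuts to detect instability follows [11]. The explicit gains come from the Fejér–Korovkin kernel [13] multiplied by a linear factor, a device familiar from coding bounds [14].

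Section II states the problem, and Section III constructs the gains. Section IV contains the analysis. Examples and conclusions follow in Sections V and VI.

## II. PRELIMINARIES

*Notations:* Phases lie in $\mathbb R/2\pi\mathbb Z$, and $\equiv$ denotes equality modulo $2\pi$. A configuration $\theta=(\theta_1,\dots,\theta_n)$, $n\ge3$, is *evenly spaced* if its entries are the vertices of a regular $n$-gon, in any order.

### A. Graph Theory

A circulant graph has vertex set $\mathbb Z_n$, with $i$ adjacent to $j$ when $i-j$ lies in a symmetric connection set. The ring $C_n$ has connection set $\{\pm1\}$. For $n=2s\ge4$, let $L_n$ be the cubic graph with connection set $\{s-1,s,s+1\}$. It is a prism for odd $s$ and a Möbius ladder for even $s$. The neighbor set of $i$ is $\mathcal N_i$, and $\deg\mathcal G$ is the maximum degree of $\mathcal G$.

### B. Oscillator Dynamics

The pattern generator is

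$$\theta_{i,k+1}=\theta_{i,k}+\Delta\theta+\tau\sum_{j\in\mathcal N_i}\sum_{l=1}^m\frac{K_l}{l}\sin\big(l[\theta_{i,k}-\theta_{j,k}]\big),\tag{1}$$

where $\tau>0$ is the sampling interval times the common edge weight, and $K_l\in\mathbb R$. The number of harmonics always means the highest order $m$. In [1], $m=n$. Define

$$f(x)=\sum_{l=1}^m\frac{K_l}{l^2}\cos lx,\qquad V(\theta)=\sum_{\{i,j\}\in\mathcal E}f(\theta_i-\theta_j).\tag{2}$$

In the frame that rotates by $\Delta\theta$ per step, which is used from now on, (1) reads $\theta_{k+1}=\theta_k-\tau\nabla V(\theta_k)$.

**Assumption 1.** The graph $\mathcal G$ is connected and undirected, and

$$2\tau\,(\deg\mathcal G)\max|f''|<1.\tag{3}$$

Any gains satisfy (3) after multiplication by a small positive constant, and all designs below are understood to be scaled in this way.

Gains satisfying (3) are called *spacing* if almost every trajectory converges to an evenly spaced configuration. The least $m$ for which spacing gains exist is denoted by $m(\mathcal G)$, with $m(\mathcal G)=\infty$ if there are none. It does not depend on $\tau$.

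The *offset* of an oriented edge is $y_{ij}\equiv\theta_i-\theta_j-\pi$, so that $y_{ji}\equiv-y_{ij}$. Put $g(y)=f'(\pi+y)$ and $h=g'$. Then $g$ is odd, and every odd trigonometric polynomial of degree at most $m$ arises in this way. A configuration is a *candidate* if

$$\sum_{j\in\mathcal N_i}g(y_{ij})=0\ \ \text{for all } i,\qquad Q(\xi)\triangleq\sum_{\{i,j\}\in\mathcal E}h(y_{ij})(\xi_i-\xi_j)^2\ge0\ \ \text{for all }\xi\in\mathbb R^n.\tag{4}$$

Thus candidates are the critical points of $V$ with positive semidefinite Hessian.

**Lemma 1.** Suppose Assumption 1 holds.

(a) If every candidate is evenly spaced, the gains are spacing.

(b) If the gains are spacing, every local minimum of $V$ is evenly spaced.

*Proof.* The argument is the standard one of [15]. By (3), $\tau\|\nabla^2V\|<1$, so $V_k=V(\theta_k)$ satisfies

$$V_k-V_{k+1}\ge\tfrac12\|\nabla V(\theta_k)\|\,\|\theta_{k+1}-\theta_k\|.$$

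Since $V$ is analytic, near any $\theta^*$ the Łojasiewicz inequality $\|\nabla V\|\ge c|V-V^*|^{1-\mu}$ holds, with $V^*=V(\theta^*)$, $c>0$ and $0<\mu<1$. If $\theta_k$ is near $\theta^*$ and $V_{k+1}\ge V^*$, concavity of $t^\mu$ gives

$$\|\theta_{k+1}-\theta_k\|\le\frac2{c\mu}\big[(V_k-V^*)^\mu-(V_{k+1}-V^*)^\mu\big].$$

Summing this bound near an accumulation point shows that every trajectory converges to a critical point. Summing it near a local minimum shows that every local minimum is Lyapunov stable. The evenly spaced configurations form a closed set, so (b) follows.

For gradient descent on a $C^2$ function with $\tau\sup\|\nabla^2V\|<1$, the initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set [16]. This gives (a). ∎

## III. COUPLING GAIN DESIGN

### A. Construction of the Gains

Let $N\ge2$ be an integer, let $\beta=\pi/N$, and let $\beta<\alpha\le2\beta$. Define

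$$F(y)=\frac{2\sin^2\beta}{N}\,\frac{\cos^2(Ny/2)}{(\cos y-\cos\beta)^2},\qquad P(y)=\frac{\cos y-\cos\alpha}{\cos\beta-\cos\alpha}\,F(y).\tag{5}$$

Here $F$ is the Fejér–Korovkin kernel.

**Lemma 2.**

(a) $P$ is an even trigonometric polynomial of degree $N-1$ with mean 1.

(b) $P\le0$ on $[\alpha,\pi]$. On $[0,\alpha)$, $P$ is positive, strictly decreasing and log-concave.

(c) If $N\ge4$, then $P(0)\le\frac67N/(1-\beta^2/\alpha^2)$.

(d) If $N\ge6$ and $\alpha=2\beta$, then $P\ge-N/32$ and $\nu\triangleq\int_\alpha^\pi|P|\,dy\le\frac12\ln3$.

*Proof.* (a) Let $S(y)=\sum_{j=1}^{N-1}\sin(j\beta)e^{\mathrm ijy}$. The sine recurrence gives

$$2(\cos y-\cos\beta)S(y)=\sin\beta\,(1+e^{\mathrm iNy}).$$

Hence $F=\frac2N|S|^2$ has degree $N-2$ and mean 1. Multiplying the identity by $\bar S$ shows that $(\cos y-\cos\beta)F$ has mean 0. This proves (a).

(b) The signs follow from (5). As a polynomial in $\cos y$, $F$ has the $N-2$ roots $\cos j\beta$, $j=3,5,\dots,2N-3$. So $P$ is a positive constant times a product of factors

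$$\cos y-\cos b=2\sin\tfrac{b+y}2\,\sin\tfrac{b-y}2,\qquad \alpha\le b\le\pi.$$

Each factor is positive, strictly decreasing and log-concave on $[0,\alpha)$.

(c) From (5),

$$P(0)=\frac{2}{N\sin^2(\beta/2)}\left(1-\frac{\tan^2(\beta/2)}{\tan^2(\alpha/2)}\right)^{-1}.$$

The ratio of the tangents is at most $\beta/\alpha$. Since $N\sin(\pi/2N)$ increases with $N$, the first factor is at most $N/(8\sin^2(\pi/8))<6N/7$.

(d) Put $\delta=\cos\beta-\cos2\beta\ge\frac43\sin^2\beta$, and note that $\sin\beta\ge3/N$. For $y\in[\alpha,\pi]$ and $z=\cos\alpha-\cos y\ge0$,

$$|P(y)|\le\frac3{2N}\,\frac z{(z+\delta)^2}.$$

The last fraction is at most $1/(4\delta)\le N^2/48$, which gives the first bound. It is also at most $1/(\cos\beta-\cos y)$, and

$$\int_{2\beta}^\pi\frac{dy}{\cos\beta-\cos y}=\frac1{\sin\beta}\ln\frac{\sin(3\beta/2)}{\sin(\beta/2)}\le\frac{N\ln3}3.$$

This gives the second bound. ∎

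The proposed gains are

$$K_l=\frac{(-1)^{l+1}}{\pi}\int_{-\pi}^{\pi}P(y)\cos ly\,dy,\qquad l=1,\dots,N-1.\tag{6}$$

They are chosen so that $h=P-1$.

### B. Exclusion of Unequal Offsets

At an equilibrium on a cycle, all edges have the same value of $g$, but their offsets may differ. Log-concavity rules this out at candidates.

**Lemma 3.** Let $h=P-1$, and let $\kappa\ge3$ be an integer with $P(0)\le\kappa-1$. Suppose $y_1,\dots,y_\kappa\in(-\pi,\pi]$ satisfy $g(y_1)=\dots=g(y_\kappa)$, and $\sum h(y_i)\zeta_i^2\ge0$ whenever $\sum\zeta_i=0$. Then all $y_i$ equal a common value $y$ with $h(y)\ge0$. In particular, $|y|<\alpha$.

*Proof.* By Lemma 2, there is $b_*\in(0,\alpha)$ such that $h>0$ for $|y|<b_*$ and $h<0$ for $b_*<|y|\le\pi$. Since $g$ is injective on $[-b_*,b_*]$, it suffices to exclude an index with $h(y_i)<0$.

Two such indices would give a negative direction supported on them. Suppose there is exactly one. By oddness of $g$, assume $y_\kappa=b\in(b_*,\pi]$. Then $g(b)\ge g(\pi)=0$, so the other offsets have a common value $a\in[0,b_*]$.

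Since $g(a)=g(b)$, the mean of $P$ over $[a,b]$ is 1. If $b<\alpha$, the strict Jensen inequality and log-concavity give

$$0>\frac1{b-a}\int_a^b\ln P\,dy\ge\frac{\ln P(a)+\ln P(b)}2.$$

Thus $P(a)P(b)<1$. This also holds if $b\ge\alpha$, since then $P(b)\le0$. Using $h(b)<0$ and $P(a)\le\kappa-1$,

$$h(a)+(\kappa-1)h(b)\le h(a)+P(a)h(b)=P(a)P(b)-1<0.$$

So $\zeta=(1,\dots,1,1-\kappa)$ is a negative direction, a contradiction. ∎

## IV. THEORETICAL ANALYSIS

Bipartite networks are treated first, followed by odd rings and cubic networks. Assumption 1 is in force throughout.

### A. Bipartite Networks

**Theorem 1.** If $\mathcal G$ is bipartite and $n\ge3$, then $m(\mathcal G)=\infty$.

*Proof.* Let $x$ minimize $f$. Give phase $0$ to one vertex class and phase $x$ to the other. Since $f$ is even, every term of $V$ is minimal. This global minimum has at most two distinct phases, so Lemma 1(b) applies. ∎

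*Remark.* The gains used in [1] are $K_1=\dots=K_{n-1}=1$ and $K_n=-1$. They give $f''(2\pi q/n)=2$ for $q=1,\dots,n-1$. On the four-UAV ring, the state $(0,\pi,0,\pi)$ therefore has the same Hessian as the desired square. It attracts an open set of initial phases, and it assigns the same reference position to two pairs of UAVs.

### B. Odd Rings

Let $n$ be odd, let $p$ be its least prime factor, and put $d=n/p$. On $C_n$, write $x_i=\theta_{i+1}-\theta_i$, so that $V=\sum f(x_i)$ subject to $\sum x_i\equiv0$.

**Lemma 4.** If the gains are spacing on $C_n$, every local minimum has $x_1\equiv\dots\equiv x_n\equiv2\pi q/n$ with $\gcd(q,n)=1$.

*Proof.* Exchanging $x_{i-1}$ and $x_i$ gives another local minimum, in which only $\theta_i$ may have changed. Both are evenly spaced by Lemma 1(b). Any $n-1$ vertices of a regular $n$-gon determine the last one, so $x_{i-1}\equiv x_i$. Even spacing then forces $\gcd(q,n)=1$. ∎

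Call a real interval $[x^-,x^+]$ *rising from $\lambda_-$ to $\lambda_+$* if $f'(x^\pm)=\lambda_\pm$ and $\lambda_-<f'<\lambda_+$ in its nonempty interior. By periodicity, its length is less than $2\pi$.

**Lemma 5.** Let $[x_i^-,x_i^+]$, $i=1,\dots,n$, all be rising from $\lambda_-$ to $\lambda_+$. Let $\sigma\in2\pi\mathbb Z$ satisfy $\sum x_i^-<\sigma<\sum x_i^+$. Then $V$ has a local minimum with $x_i^-<x_i<x_i^+$ and $\sum x_i=\sigma$.

*Proof.* Minimize $\sum f(x_i)$ over the product of the intervals, subject to $\sum x_i=\sigma$. If $x_i=x_i^-$ at the minimizer, then $x_j>x_j^-$ for some $j$, and so $f'(x_j)>f'(x_i)$. Slightly raising $x_i$ and lowering $x_j$ decreases the sum, which is impossible. Upper endpoints are excluded in the same way. ∎

**Theorem 2.** For odd $n\ge3$, $m(C_n)\ge n/p$.

*Proof.* Suppose the gains are spacing and $m<d$. By Lemma 1(b), $f$ is not constant. Let $Z=(2\pi/d)\mathbb Z$. Call an open interval between consecutive points of $Z$ a *gap*, and identify gaps modulo $2\pi$.

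*Step 1: No rising interval has a point of $Z$ in its interior.* Otherwise, let $z$ be such a point and apply Lemma 5 to $n$ copies of the interval, with $\sigma=nz$. By Lemma 4 the resulting $x_i$ are all equal, hence equal to $z$. But $z=2\pi q/n$ with $p\mid q$, which contradicts Lemma 4.

In particular, $f''\le0$ on $Z$. Since $m<d$, the sum of $f''$ over the $d$ points of $Z$ in one period is zero. Hence $f''=0$ on $Z$.

*Step 2: There is a gap $I$ on which $f''>0$.* Suppose not, and assign two zeros of $f''$ to each $z\in Z$ as follows. If $z$ is a multiple zero, use it twice. If it is simple, then $f''>0$ immediately on one side. Use $z$ and the nearest zero on that side, which lies inside the adjacent gap.

A zero inside a gap is used at most twice. If it is used twice, $f''>0$ on both sides of it, so it is a multiple zero. Thus $f''$ has at least $2d>2m$ zeros per period, counted with multiplicity. This is impossible.

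*Step 3: The case $\pi\in I$.* Since $n-1$ is even, $x=(\pi,\dots,\pi,0)$ is a configuration. It is critical because $f'(0)=f'(\pi)=0$. Since $f''(0)=0$, its Hessian form is $f''(\pi)\sum_{i<n}\zeta_i^2$, which is positive definite on $\sum\zeta_i=0$. This local minimum contradicts Lemma 4.

*Step 4: The case $\pi\notin I$.* Then $I$ and $-I$ are different gaps. Choose an interval $J$ rising from $\min f'$ to $\max f'$. Since $f'$ is odd, $-J$ is another one. By Step 1, the interior of each lies in a single gap. So it may be assumed that the gap containing the interior of $J$ is not $I$.

The closure $\bar I$ is rising from some $\lambda_-$ to some $\lambda_+$. By the intermediate value theorem, $J$ has a subinterval $J'$ rising between the same values. Take $n-1$ copies of $\bar I$ and one copy of $J'$. Their total length exceeds $2\pi(n-1)/d>2\pi$, so Lemma 5 applies for some $\sigma$. The resulting local minimum has $x_1\not\equiv x_n$, which again contradicts Lemma 4. ∎

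**Theorem 3.** For odd $n\ge3$, the gains (6) with $\alpha=\pi/d$ and $N=\lceil d+d/p\rceil$, scaled to satisfy (3), are spacing on $C_n$. Consequently,

$$\frac np\le m(C_n)<\frac np+\frac n{p^2}.\tag{7}$$

*Proof.* It is first shown that $P(0)\le n-1$. If $n$ is prime, then $N=2$, $\alpha=\pi$ and $P=1+\cos y$, so this is clear.

Otherwise $d\ge p\ge3$ and $N\ge4$. The ratio $t=N/d=\alpha/\beta$ lies in $[1+1/p,\,5/3]$, where $t^3/(t^2-1)$ is decreasing. Lemma 2(c) and $n\ge9$ give

$$P(0)\le\frac{6d}7\,\frac{t^3}{t^2-1}\le\frac{6n}7\,\frac{(p+1)^3}{p^2(2p+1)}\le\frac{128}{147}\,n\le n-1.$$

At a candidate, the offsets $y_i\equiv x_i-\pi$ satisfy the hypotheses of Lemma 3 with $\kappa=n$. So they have a common value $y$ with $|y|<p\pi/n$. Since $n(\pi+y)\equiv0$, it follows that $y=j\pi/n$ with $j$ odd and $|j|<p$. Hence $\gcd(j,n)=1$.

The common difference is $x_i\equiv2\pi q/n$ with $q=(n+j)/2$, which is also coprime to $n$. Every candidate is therefore evenly spaced, and Lemma 1(a) applies. The design has $N-1<d+d/p$ harmonics, so (7) follows with Theorem 2. ∎

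### C. Cubic Networks

Let $n=2s$. Label the vertices of $L_n$ by $u_i=i(s+1)$ and $v_i=u_i+s$, for $i\in\mathbb Z$. Any $s$ consecutive indices list each vertex once. The pair $(u_{i+s},v_{i+s})$ equals $(u_i,v_i)$ for odd $s$, and $(v_i,u_i)$ for even $s$.

The edges are the *rungs* $u_iv_i$ and the *rail edges* $u_iu_{i+1}$ and $v_iv_{i+1}$. Their offsets are

$$r_i\equiv\theta_{u_i}-\theta_{v_i}-\pi,\qquad a_i\equiv\theta_{u_{i+1}}-\theta_{u_i}-\pi,\qquad b_i\equiv\theta_{v_{i+1}}-\theta_{v_i}-\pi.$$

The equations in (4) at $u_i$ and $v_i$ read $g(a_i)-g(a_{i-1})=g(r_i)=g(b_{i-1})-g(b_i)$. With $D_i=\frac12[g(a_i)-g(b_i)]$, every candidate thus satisfies

$$r_{i+1}\equiv r_i+a_i-b_i,\qquad D_i-D_{i-1}=g(r_i),\qquad |D_i|\le\max|g|.\tag{8}$$

In the next two lemmas, $s\ge3$, $g$ is any odd, $2\pi$-periodic Lipschitz function, and $h$ is an even function equal to $g'$ almost everywhere. Candidates are still defined by (4). It is assumed that, for some $A>0$ and $\alpha\in(0,\pi/2]$,

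$$h\le A<s-1\ \text{ everywhere},\qquad h(y)\le-1\ \text{ for }\alpha<|y|\le\pi.\tag{9}$$

An edge is *stiff* if its offset lies in $[-\alpha,\alpha]$, and *soft* otherwise.

**Lemma 6.** Under (9), every candidate satisfies one of the following.

(i) All rungs are stiff, and for no $i$ are both $a_i$ and $b_i$ soft.

(ii) After shifting or reversing the index, and possibly replacing $\theta$ by $-\theta$, one has $r_0,a_0,b_0\in[-\alpha,\alpha]$, and $r_1$ has the representative $r_0+a_0-b_0\in(\alpha,3\alpha]$.

*Proof.* No edge cut consists of soft edges only, since the indicator vector of one side would give $Q<0$.

Some rung is stiff. For odd $s$, this holds because the rungs form a cut. For even $s\ge4$, suppose all rungs are soft and take $\xi_{u_i}=-\xi_{v_i}=\cos(\pi i/s)$. Then

$$Q(\xi)\le4sA\sin^2\frac\pi{2s}-2s<\frac{\pi^2(s-1)}s-2s<0.$$

Now let $i<j\le i+s$ index consecutive stiff rungs. It is claimed that at most one rail edge between them is soft. Two soft edges on the same rail, together with the soft rungs between them, would form a cut. If instead $a_l$ and $b_{l'}$ are soft, with $i\le l,l'<j$, set

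$$\xi_{u_t}=t-s\,\mathbf 1_{t>l},\qquad \xi_{v_t}=t-s\,\mathbf 1_{t>l'},\qquad i\le t\le i+s.$$

This is well defined, since all four values at $t=i$ and $t=i+s$ equal $i$. The two ends of every stiff rung receive equal values. Hence $Q(\xi)\le2(s-1)A-2(s-1)^2<0$, which proves the claim.

If all rungs are stiff, the claim gives (i). Otherwise, choose consecutive stiff rungs with $j-i\ge2$. By the claim, at one end of this block a stiff rung is joined to a soft rung by two stiff rail edges. This gives (ii). ∎

**Lemma 7.** Consider a candidate in case (i). Suppose that $g'\ge-B$ with $B>0$, and that $g(r)/r>\lambda B/2$ for $0<|r|\le\alpha$, where $\lambda=3$ if $s=3$ and $\lambda=4$ otherwise. Then:

- $r_i=0$ and $a_i=b_i\in[-\alpha,\alpha]$ for all $i$;
- $g(a_0)=\dots=g(a_{s-1})$ and $\sum_{i=0}^{s-1}a_i\equiv\pi$;
- $\sum_{i=0}^{s-1}h(a_i)\zeta_i^2\ge0$ whenever $\sum\zeta_i=0$.

If moreover all $a_i$ are equal, their value is $j\pi/s$ with $j$ odd, and the candidate is evenly spaced when $\gcd(j,s)=1$.

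*Proof.* Take $r_i\in[-\alpha,\alpha]$. Since $a_i\equiv b_i+(r_{i+1}-r_i)$, one has $2D_i(r_{i+1}-r_i)\ge-B(r_{i+1}-r_i)^2$. Summation by parts over $2s$ consecutive indices gives

$$\sum r_ig(r_i)=-\sum D_i(r_{i+1}-r_i)\le\frac B2\sum(r_{i+1}-r_i)^2\le\frac{\lambda B}2\sum r_i^2.$$

For $s=3$, the last step uses that $r_i$ has period 3. Hence all $r_i=0$ and $a_i\equiv b_i$, and these edges are stiff by (i).

The equilibrium equations now make $g(a_i)$ constant. The sum $\sum_{i=0}^{s-1}(\pi+a_i)\equiv\theta_{u_s}-\theta_{u_0}$ is $0$ for odd $s$ and $\pi$ for even $s$. In both cases $\sum a_i\equiv\pi$. The quadratic inequality follows from (4) with $\xi_{u_i}=\xi_{v_i}$.

Finally, if $a_i=j\pi/s$ with $\gcd(j,s)=1$, then $\theta_{u_0},\dots,\theta_{u_{s-1}}$ are distinct modulo $\pi$. Together with their antipodes $\theta_{v_i}$, they fill $\theta_{u_0}+(\pi/s)\mathbb Z$. ∎

**Theorem 4.** For every even $n\ge4$, $m(L_n)<\infty$.

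*Proof.* For $A>0$ and $\alpha=\pi/(A+1)$, consider the continuous periodic function

$$g(y)=\begin{cases}Ay,&|y|\le\alpha,\\ \pi-y,&\alpha\le y\le2\pi-\alpha.\end{cases}$$

Its maximum is $\pi-\alpha$. Let $h=A$ on the closed interval $[-\alpha,\alpha]$ and $h=-1$ elsewhere. It is first shown that, for a suitable $A$, every candidate has the following property:

(∗) It is evenly spaced, and at each vertex the three offsets are $y,-y,0$ with $|y|<\alpha$.

*Case $s\ge4$.* Take $A=s-\frac32>2$. In case (ii) of Lemma 6, $D_0=A(r_1-r_0)/2$ and $g(r_1)=\pi-r_1$. So

$$D_1-(\pi-\alpha)=\Big(\frac A2-1\Big)(r_1-\alpha)+\frac A2(\alpha-r_0).\tag{10}$$

The right side is positive, which contradicts (8). Thus case (i) holds, and Lemma 7 applies with $B=1$. Since $g$ is injective on $[-\alpha,\alpha]$, all $a_i$ equal $j\pi/s$ with $j$ odd. As $\pi/s<\alpha<3\pi/s$, it follows that $j=\pm1$, and (∗) holds.

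*Case $s=3$.* For $A\in(\frac32,2)$, case (i) is handled in the same way. It remains to exclude case (ii) for $A$ close to 2. If it occurred along a sequence $A\uparrow2$, a limit configuration would satisfy (8) and (10) with $A=2$ and $\alpha=\pi/3$. It would have $r_0,a_0,b_0\in[-\alpha,\alpha]$ and $r_1=r_0+a_0-b_0\in[\alpha,3\alpha]$.

Then (10) forces $r_0=\alpha$ and $D_1=\pi-\alpha$. Hence $a_1=\alpha$, $b_1=-\alpha$ and $r_2\equiv r_1+2\alpha\in[\pi,5\pi/3]$. Since $D_i$ has period 3,

$$0=g(r_0)+g(r_1)+g(r_2)=2\pi-2r_1.$$

So $r_1=3\alpha$, which forces $a_0=\alpha$ and $b_0=-\alpha$. Closing the two triangles gives $a_2\equiv\alpha$ and $b_2\equiv-\alpha$, so $D_2=D_1$. But $D_2-D_1=g(5\pi/3)\ne0$, a contradiction.

*Case $s=2$.* Here $L_4$ is the complete graph. Take $A=\frac13$, so that $\alpha=3\pi/4$. The indicator vector of an endpoint of a soft edge gives $Q\le-1+\frac23<0$. Hence all edges are stiff. Order the phases as $\theta_1<\dots<\theta_4<\theta_1+2\pi$. The equations in (4) then say that $\theta$ is critical for $\sum_{i<j}(\theta_j-\theta_i-\pi)^2$. Up to rotation, the only solution is the square, so (∗) holds.

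*Passage to finitely many harmonics.* Let $g_m$ be the Fejér mean of $g$ of degree at most $m$. Then $g_m$ is odd and $g_m\to g$ uniformly. Also, $-1\le g_m'\le A$, and $g_m'\to h$ locally uniformly away from $\pm\alpha$. Therefore $\limsup g_m'(y_m)\le h(y)$ whenever $y_m\to y$.

Suppose that for infinitely many $m$, the coupling $g_m$ has a candidate $\theta^m$ that is not evenly spaced. Any subsequential limit $\theta^*$ is a candidate for $(g,h)$, so it satisfies (∗). In particular, $\theta^*$ is critical for every odd coupling, including $g_m$.

On a fixed small ball around $\theta^*$, all edges have $g_m'>0$ once $m$ is large. The potential is then strictly convex modulo rotation on this ball. So $\theta^m$ is a rotation of $\theta^*$ for large $m$ in the subsequence, a contradiction. Lemma 1(a) completes the proof. ∎

**Theorem 5.** Let $n\ge150$ be even. Put $N=\max\{64,n/p\}$, where $p$ is the least odd prime factor of $n$, and put $N=64$ if $n$ is a power of two. Then the gains (6) with $\alpha=2\pi/N$, scaled to satisfy (3), are spacing on $L_n$. In particular, $m(L_n)\le N-1$.

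*Proof.* Since $s\ge75$ and $n/p\le2s/3$, Lemma 2(c) gives $P(0)\le8N/7\le s-1$. So (9) holds with $A=P(0)-1$.

The function $g(y)=\int_0^yP-y$ is nonnegative on $[0,\pi]$, since it first rises and then falls to $g(\pi)=0$. By Lemma 2,

$$|g(y)|\le\pi+\nu-|y|\ \ \text{for }|y|\le\pi,\qquad g(y)\ge\pi-y\ \ \text{for }\alpha\le y\le\pi.\tag{11}$$

Moreover,

$$15\alpha+3\nu\le\frac{15\pi}{32}+\frac32\ln3<\pi.\tag{12}$$

Suppose case (ii) of Lemma 6 holds. Then $a_0>b_0$, and $g'\ge-1$ on $[-\alpha,\alpha]$, so $D_0\ge-\alpha$. By (8) and (11), $D_1\ge\pi-4\alpha$. Hence

$$g(a_1)-g(b_1)\ge2\pi-8\alpha>\max|g|.$$

With representatives in $(-\pi,\pi]$, this forces $a_1>0>b_1$. The first bound in (11) then gives $a_1-b_1\le8\alpha+2\nu$. Thus $r_2$ has a representative in $(\alpha,11\alpha+2\nu]\subset(\alpha,\pi)$. By (11) and (12),

$$D_2=D_1+g(r_2)\ge2\pi-15\alpha-2\nu>\pi+\nu,$$

which contradicts (8).

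So case (i) holds. Since $g$ is concave on $[0,\alpha]$, one has $g(r)/r\ge g(\alpha)/\alpha\ge N/2-1$ for $0<|r|\le\alpha$. This exceeds $2B$ for $B=1+N/32$, so Lemma 7 applies by Lemma 2(d).

Lemma 3 with $\kappa=s$ now shows that all $a_i$ equal $j\pi/s$, with $j$ odd and $|j|<n/N$. If $n$ is a power of two, then $\gcd(j,s)=1$ because $j$ is odd. Otherwise $|j|<p$, and again $\gcd(j,s)=1$. Every candidate is evenly spaced, and Lemma 1(a) applies. ∎

**Corollary 1.** A connected circulant graph with $n\ge3$ vertices and degree at most three admits spacing gains if and only if it is not bipartite. The least degree of a connected circulant graph with spacing gains is two for odd $n$ and three for even $n$.

*Proof.* In degree two the graph is a ring, and Theorems 1 and 3 apply. In degree three, $n=2s$ and the connection set is $\{\pm t,s\}$ with $\gcd(t,s)=1$.

If $s$ and $t$ are odd, the graph is bipartite. If $s$ is even, then $t$ and $s+1$ are units of $\mathbb Z_n$, and multiplication by $t(s+1)^{-1}$ maps $L_n$ onto the graph. If $s$ is odd and $t$ is even, multiplication by the unit $t+s$ does so. Theorems 1 and 4 finish the proof. ∎

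*Remark.* The designs also benefit the relative localization in [1], which requires persistently exciting relative velocities. Let $v_c$ be the circling speed, and let $\sin\Delta\theta\ne0$. In a limit pattern, the desired relative velocity $v^*_{ij,k}$ has norm $2v_c\cos(y_{ij}/2)$ and turns by $\Delta\theta$ per step. All candidates in Theorems 3–5 have $|y_{ij}|\le\pi/2$ on every link. Over any $W\ge2$ consecutive steps, therefore,

$$\sum_k v^*_{ij,k}v^{*T}_{ij,k}\succeq v_c^2\left(W-\left|\frac{\sin W\Delta\theta}{\sin\Delta\theta}\right|\right)I.$$

This bound is independent of $n$. If communicating agents were adjacent on the circle instead, the least eigenvalue would be $2\sin^2(\pi/n)$ times this value.

## V. DESIGN EXAMPLES

Theorems 1–3 give the following values and ranges for rings.

| $n$ | 4 | 7 | 9 | 15 | 25 | 35 | 99 | 100 | 101 | 121 |
|---|---|---|---|---|---|---|---|---|---|---|
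| $m(C_n)$ | $\infty$ | 1 | 3 | 5–6 | 5 | 7–8 | 33–43 | $\infty$ | 1 | 11 |

For nine agents on a ring, (6) with $N=4$ and $\alpha=\pi/3$ gives

$$K_1=\frac{1+3\sqrt2}2,\qquad K_2=-\frac{3+\sqrt2}2,\qquad K_3=\frac{1+\sqrt2}2.$$

Here $\max|f''|=5(1+\sqrt2)/2<6.1$. Condition (3) thus holds without rescaling for the value $\tau=1/30$ used in [1]. These three gains produce a regular nonagon from almost all initial phases, and no gains $K_1,K_2$ satisfying (3) can do so alone.

## VI. CONCLUSION

In this paper, almost global even spacing by identical sine coupling was studied under a gradient-descent step-size condition. Among connected circulant networks of degree at most three, bipartiteness is the only obstruction. On an odd ring, the required number of harmonics is the largest proper divisor of $n$, up to a factor $1+1/p$.

The results concern the pattern generator, and the closed loop with noisy estimators is not analyzed. For the cubic networks only upper bounds are proved, and for even $n<150$ the number of harmonics is shown to be finite without an explicit bound. The exact value of $m(C_n)$ within (7) and the classification of circulant networks of higher degree remain open.

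## REFERENCES

[1] X. Liu, D. Zhang, Q. Zhang, and T. Hu, "Formation control for enclosing and tracking via relative localization," arXiv:2410.14407, 2024.

[2] X. Liu, K. Liu, T. Hu, and Q. Zhang, "Formation control for moving target enclosing via relative localization," in *Proc. IEEE Conf. Decision and Control*, 2023, pp. 1400–1405.

[3] X. Liu, L. Li, X. Zhou, T. Hu, and Q. Zhang, "Cooperative circumnavigation for multiple unmanned surface vehicles without external localization," arXiv:2606.04518, 2026.

[4] R. Sepulchre, D. A. Paley, and N. E. Leonard, "Stabilization of planar collective motion: All-to-all communication," *IEEE Trans. Automat. Contr.*, vol. 52, no. 5, pp. 811–824, 2007.

[5] R. Sepulchre, D. A. Paley, and N. E. Leonard, "Stabilization of planar collective motion with limited communication," *IEEE Trans. Automat. Contr.*, vol. 53, no. 3, pp. 706–719, 2008.

[6] T. Girnyk, M. Hasler, and Y. Maistrenko, "Multistability of twisted states in non-locally coupled Kuramoto-type models," *Chaos*, vol. 22, 2012.

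[7] M. Boldrer, F. Riz, F. Pasqualetti, L. Palopoli, and D. Fontanelli, "Time-inverted Kuramoto dynamics for κ-clustered circle coverage," in *Proc. IEEE Conf. Decision and Control*, 2021.

[8] J. Buescu and H. M. Oliveira, "Almost-global convergence to twisted states in discrete Huygens rings," arXiv:2610.19953, 2026.

[9] C. Mostajeran, J. G. Lee, G. Van Goffrier, and R. Sepulchre, "Target formation on the circle by monotone system design," arXiv:2103.13913, 2021.

[10] A. Sarlette and R. Sepulchre, "Synchronization on the circle," arXiv:0901.2408, 2009.

[11] E. Mallada and A. Tang, "Synchronization of weakly coupled oscillators: Coupling, delay and topology," *J. Phys. A: Math. Theor.*, vol. 46, 505101, 2013.

[12] R. Tron, B. Afsari, and R. Vidal, "Intrinsic consensus on SO(3) with almost-global convergence," in *Proc. IEEE Conf. Decision and Control*, 2012.

[13] P. P. Korovkin, *Linear Operators and Approximation Theory*. Delhi: Hindustan Publishing, 1960.

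[14] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, no. 2, pp. 157–166, 1977.

[15] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

[16] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.
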